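# How Large a Vocabulary Can a Graph Topic Model Afford?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jung and Donnat analyze a graph-regularized topic model for $n$ documents of $N$ words, under assumptions that confine the vocabulary size to $p=O(N/\log n)$. We determine how far this restriction can be lifted. If the corpus has $T=nN$ words and the topics have separation $\gamma$, the effective sample size for estimating the mixture matrix is
$$m^*=\min\{\gamma T,\ \gamma^4T^3(T+p)/p^3\}.$$
Our lower and upper bounds match up to constants for every class of mixture matrices with a positive fraction of anchor documents, and hence on every graph. On $d$-dimensional grids with $s$ cut edges we compute the minimax rate, including its logarithms. For well-separated topics and $s\ll n$, the vocabulary costs nothing up to $p\asymp nN$, and consistent estimation is possible exactly when $p\ll nN^{3/2}(n/s)^{d/2}$. A single weighted SVD recovers the singular subspace up to this threshold, within logarithmic factors.

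## 1 Introduction

A topic model describes $n$ documents over a vocabulary of $p$ terms by two row-stochastic matrices: the mixture matrix $W\in\mathbb R^{n\times K}$ and the topic matrix $A\in\mathbb R^{K\times p}$. Each document has $N$ independent words, and the observed frequency matrix $X$ has independent rows with
$$NX_{i}\sim\mathrm{Multinomial}(N,M_{i}),\qquad M=WA. \tag{1}$$
Jung and Donnat (2024) add a known graph on the documents and suppose that the rows of $W$ change across at most $s$ edges. Their method, GpLSI, compensates for short documents by pooling neighbors.

Their analysis requires $p\lesssim N/\log n$, a limitation that they point out. Two of their motivating settings have much larger vocabularies.

1. *Short texts.* Their recipe corpus has 1,019 distinct ingredients, and their simulations include $p=500$ with $N=10$.
2. *Genomics.* They leave data with large $p$ to future work, and suggest assuming that the topics are sparse.

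We ask how large $p$ can be with no sparsity and no condition on word frequencies. It can exceed the size of the whole corpus by a polynomial factor. In that regime, information about $W$ comes from rare words that happen to be repeated. The limit is set by uninformative words whose repetitions look the same.

**Prior works.** Without a graph, Klopp et al. (2021) obtain bounds for $W$ that depend only logarithmically on $p$. Their near-optimal rate, like the bounds for GpLSI, assumes $\lambda_K(M)\ge c\lambda_1(W)$. This forces every topic to put constant mass on a single word. Ke and Wang (2024) allow diffuse topics and use the separation $\gamma$ adopted here, but require $p\log^2n\le\gamma^2nN$. Fan and Guan (2018) study minimax estimation of piecewise-constant graph signals in Gaussian noise, where there is no vocabulary.

The closest work is in distribution testing. Diakonikolas and Kane (2016) show that testing two unknown distributions at squared Hellinger distance $\gamma$ takes $\min(p^{3/4}/\gamma,\ p^{2/3}/\gamma^{4/3})$ samples, up to logarithms. Kumar, Pote and Scarlett (2025), building on Gerber and Polyanskiy (2024), determine within a logarithmic factor the cost of exactly clustering distributions separated in total variation. Their problem corresponds to pure documents with no graph, and already shows the scale $p\approx nN^{3/2}$. These results do not give estimation rates for mixed memberships or cover structured $W$.

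We borrow three ideas. Hiding light symbols among heavier uninformative ones comes from Batu et al. (2013), Valiant (2011) and Diakonikolas and Kane (2016). Discounting symbols by their counts in an independent sample is also due to Diakonikolas and Kane. Measuring a class by its local entropy goes back to Le Cam (1973) and Birgé (1983).

### Contributions

a. We construct topics under which a corpus of $T$ words is worth only $O(m^*)$ words, whatever is assumed about $W$ (Theorem 1).

b. We give an estimator that matches this bound up to constants in $n$, $N$, $p$, $\gamma$ and the class of $W$ (Theorem 2). It never estimates $A$.

c. We derive the minimax rate and the vocabulary threshold on grids (Theorem 3). For the singular subspace, we reach the threshold in polynomial time up to logarithms (Theorem 4).

### Notations

Write $T=nN$, and let $|\cdot|$ be the Euclidean norm. For a matrix $B$, $B_i$ is row $i$, $B_{\cdot j}$ is column $j$, $\lambda_k(B)$ is the $k$th largest singular value, and $\|B\|_\infty=\max_i|B_i|$. For matrices with $n$ rows, $\|B\|_n=\|B\|_F/\sqrt n$, with inner product $\langle\cdot,\cdot\rangle_n$. The loss is
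$$\operatorname{dist}(W,W')=\min_P\|W-W'P\|_n,$$
where $P$ ranges over permutation matrices. Between mixture matrices it is at most $\sqrt2$.

The number of topics $K\ge2$ is fixed. Constants $c,C>0$ may change from line to line. They depend only on $K$, on the constant $\alpha$ below and, for grids, on $d$.

## 2 Graph-Aligned pLSI with a Large Vocabulary

### 2.1 Assumptions

**Assumption 1 (Anchor documents).** $W$ belongs to a known nonempty class $\mathcal W$ that is closed under column permutations. In each member of $\mathcal W$, each basis vector $e_k$ occurs in at least $\alpha n$ rows.

The main example is $\mathcal W(\mathcal G,s)$. It consists of all such matrices with $W_i\ne W_{i'}$ on at most $s$ edges $(i,i')$ of a graph $\mathcal G$. We call these edges *cut*.

**Assumption 2 (Topic separation).** Let $h_j=\sum_kA_{kj}$ and $H=\operatorname{diag}(h_j)$, ignoring words with $h_j=0$. Then
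$$\lambda_K(AH^{-1}A^\top)\ge\gamma .$$
We denote this class by $\mathcal A(p,\gamma)$, and take $p\ge K+1$ and $0<\gamma\le1/2$.

For $K=2$, the left side is $\frac12\sum_j(A_{1j}-A_{2j})^2/h_j$, which is of the order of the squared Hellinger distance between the topics.

**Assumption 3 (Document length).** $N\ge3$.

*Remark 1.* Jung and Donnat ask for only one anchor document per topic, so Assumption 1 is stronger than theirs. Our lower bounds remain valid if it is relaxed. Assumption 2 is much weaker than their conditions on $A$: the inequality $\lambda_K(M)\ge c\lambda_1(W)$ alone implies it with $\gamma=c^2/K$.

To measure $\mathcal W$, let $\mathcal M(\delta)$ be the largest size of a subset whose pairwise distances all lie in $[\delta,4\delta]$. Set
$$D(\epsilon)=\sup_{\delta\ge\epsilon}\ \delta^{-2}\log\mathcal M(\delta).$$

To measure an individual topic matrix of rank $K$, put $\ell_j=1+Th_j$ and
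$$\beta=\lambda_K\Big(\sum_j\frac{T A_{\cdot j}A_{\cdot j}^\top}{\ell_j}\Big),\qquad u=\sum_j\frac{Th_j^2}{\ell_j^2},\qquad m(A)=\frac{T\beta^2}{\beta+u}. \tag{2}$$

### 2.2 Estimation procedure: word scores

For any fixed $\psi\in\mathbb R^{p\times K}$ we have $\mathbb E[X\psi]=W(A\psi)$. It therefore suffices to find scores $\psi$ of moderate size for which $A\psi$ is well conditioned. Individual scores may be very inaccurate.

Randomly split each document into three parts of $N'=\lfloor N/3\rfloor$ words. This gives independent frequency matrices $X^{(1)},X^{(2)},X^{(3)}$, each based on $T'=nN'\ge T/5$ words. Fix $\epsilon>0$, and let $\mathcal V$ be a maximal subset of $\mathcal W$ with pairwise distances at least $\epsilon$. For $f\in\mathbb R^{p\times K}$ define
$$G_V(f)=\frac1nV^\top X^{(2)}f,\qquad \|f\|_X^2=\frac1n\sum_{i,j}X^{(2)}_{ij}|f_j|^2 .$$

**Step 1: Candidate scores.** For $V\in\mathcal V$, let row $j$ of $\phi_V$ be $\sum_iX^{(1)}_{ij}V_i/\sum_iX^{(1)}_{ij}$, or zero if the denominator vanishes.

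**Step 2: Selection.** Among the matrices $\phi_VG_{V'}(\phi_V)^{-1}$ with $V,V'\in\mathcal V$ for which the inverse exists, let $\hat f$ minimize $\|f\|_\infty+\|f\|_X^2$.

**Step 3: Normalization.** Let $V''\in\mathcal V$ maximize $|\det G_{V''}(\hat f)|$. Set $\psi=\hat f\,G_{V''}(\hat f)^{-1}$.

**Step 4: Recovery of $W$.** With $q=(8/\alpha)^K$, let $(\widehat W,\widehat Q)$ minimize $\|X^{(3)}\psi-VQ\|_F$ over $V\in\mathcal V$ and $\|Q\|_{op}\le q$.

If Step 2 has no candidate, return any element of $\mathcal V$. The search over $\mathcal V$ takes exponential time in general.

### 2.3 Estimation procedure: pooled SVD

The second procedure runs in polynomial time. It estimates the left singular subspace $U$ of $M$, which is the column space of $W$.

Partition the documents into at least $K$ blocks, each of size at least $n/b$. Let $\Phi$ have one column per block, equal to the indicator of that block scaled so that $\Phi^\top\Phi=nI$. Then $\Pi=\Phi\Phi^\top/n$ averages over blocks.

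Let $y_j^{(a)}$ be the total count of word $j$ in part $a$. Put
$$L=\log(T+p),\qquad \omega_j=\frac{T}{L+y_j^{(3)}},\qquad\Omega=\operatorname{diag}(\omega_j).$$
The estimate $\widehat U$ is $\Phi/\sqrt n$ times the top $K$ left singular vectors of $\Phi^\top X^{(1)}\Omega X^{(2)\top}\Phi$.

## 3 Theoretical results

Assumptions 1 and 3 are in force, and
$$m^*=\min\Big\{\gamma T,\ \frac{\gamma^4T^3(T+p)}{p^3}\Big\}\asymp
\begin{cases}\gamma T,&p\le\gamma T,\\ (\gamma T)^4/p^3,&\gamma T\le p\le T,\\ \gamma^4T^3/p^2,&p\ge T.\end{cases}$$

### 3.1 The cost of the vocabulary

**Theorem 1.** *There is $c>0$ such that the following holds for every class $\mathcal W$ and every $\epsilon>0$. If $m^*\le cD(\epsilon)$, then every estimator satisfies*
$$\sup_{W\in\mathcal W,\ A\in\mathcal A(p,\gamma)}\mathbb P\big(\operatorname{dist}(\widehat W,W)\ge\epsilon/2\big)\ge0.15 .$$

The proof is in Appendix A. The hard topics spread a mass of order $\gamma$ over order $p$ informative words. They also contain order $\min(p,T)$ uninformative decoys, each with an expected count of order one.

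### 3.2 Estimation of $W$

**Theorem 2.** *There are $c,C>0$ such that the following holds for every class $\mathcal W$ and every $0<\epsilon\le\alpha/2$. If $W\in\mathcal W$, $A$ has rank $K$ and $m(A)\ge CD(\epsilon)$, then the estimator of Section 2.2 satisfies*
$$\mathbb P\big(\operatorname{dist}(\widehat W,W)\le C\epsilon\big)\ge0.95 .$$
*Moreover, $m(A)\ge cm^*$ for every $A\in\mathcal A(p,\gamma)$.*

The proof is in Appendices B and C. Together, the two theorems identify the corpus size needed for accuracy of order $\epsilon$. With $D=D(\epsilon)$, and subject to $T\ge3n$, it is
$$T\asymp\max\Big\{\frac D\gamma,\ \min\Big(\frac{p^{3/4}D^{1/4}}{\gamma},\ \frac{p^{2/3}D^{1/3}}{\gamma^{4/3}}\Big)\Big\}.$$
The graph enters only through $D$. When $D\asymp1$, the expression reduces to the testing rate of Diakonikolas and Kane.

*Remark 2.* Uniform word frequencies are not the worst case. If all $h_j\asymp1/p$, then (2) gives $m(A)\ge c\min(\gamma T,\gamma^2T^2/p)$. The scaling $T^2/p$ is familiar from bipartite block models (Ndaoud et al., 2022). Theorem 1 shows that it fails when frequencies are unequal and unknown.

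*Remark 3.* The same rates hold for the singular subspace. Lemma 6 and inequality (12) show that $\operatorname{dist}(W,W')\asymp\|\sin\Theta(U,U')\|_F$ on $\mathcal W$.

### 3.3 Refinements for special graph structures

Let $\mathfrak R$ be the infimum of those $r$ for which some estimator has $\mathbb P(\operatorname{dist}(\widehat W,W)>r)\le0.1$ throughout $\mathcal W(\mathcal G,s)\times\mathcal A(p,\gamma)$.

**Theorem 3.** *(a) If $\mathcal G$ has $n_{\mathcal C}$ connected components and $1\le s\le n$, then*
$$\mathfrak R^2\le C\,\frac{n_{\mathcal C}+s\log(en/s)}{m^*}.$$

*(b) Let $\mathcal G$ be the grid $\{1,\dots,n_0\}^d$, with $n=n_0^d$ and $d\ge1$. Suppose that $\alpha\le1/(4K)$ and $2^{d+5}Kn_0^{d-1}\le s\le n$. With $D_0=s^d/n^{d-1}$,*
$$\mathfrak R^2\asymp\begin{cases}\dfrac{s\log(en/s)}{m^*},& m^*\ge n\log(en/s),\\[2ex] \Big(\dfrac{D_0}{m^*}\log\dfrac{em^*}{D_0}\Big)^{1/d},& D_0\le m^*\le n\log(en/s),\\[2ex] 1,& m^*\le D_0.\end{cases}$$

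The proof is in Appendix D. The lower limit on $s$ has the order of the number of edges needed to separate the anchor regions.

**The vocabulary threshold.** Consistent estimation on a grid is possible if and only if $m^*/D_0\to\infty$. For fixed $\gamma$, and provided $s\ll n$ or $N\to\infty$, this reads
$$p\ll nN^{3/2}(n/s)^{d/2}.$$
The case $d=1$, $s=n$ imposes no graph constraint, and its threshold is $nN^{3/2}$. The graph thus multiplies the admissible vocabulary by $(n/s)^{d/2}$. On a planar grid with $s\asymp\sqrt n$, three words per document suffice for every $p\ll n^{3/2}$.

**The setting of GpLSI.** If $\lambda_K(M)\ge c\lambda_1(W)$, then $\lambda_K(A)\ge c$, and (2) gives $m(A)\ge cT$ for every $p$. Under Assumption 1, Theorem 2 and the entropy bound behind (a) then give
$$\min_P\|\widehat W-WP\|_F^2\le C\,\frac{n_{\mathcal C}+s\log(en/s)}N$$
with probability at least $0.95$. This needs no lower bound on word frequencies and involves no spectral quantity of the graph.

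**Polynomial time.** The last result needs only $\lambda_K(W)^2\ge\alpha n$ in place of Assumption 1.

**Theorem 4.** *If $A$ has rank $K$, then with probability at least $0.95$ the estimator of Section 2.3 satisfies*
$$\|\sin\Theta(U,\widehat U)\|_F\le C\Big(\|W-\Pi W\|_n+L^2\sqrt{b/m(A)}\Big).$$
*In the setting of Theorem 3(b), a suitable partition into boxes gives*
$$\|\sin\Theta(U,\widehat U)\|_F^2\le C\big(D_0L^4/m^*\big)^{1/(d+1)}.$$

The pooled SVD is therefore consistent whenever $m^*\gg D_0\log^4(T+p)$. The proof is in Appendix E.

## 4 Conclusion

The document graph and the vocabulary affect the estimation of $W$ separately. The graph determines the complexity $D(\epsilon)$, and the vocabulary determines the effective sample size $m^*$. With a positive fraction of anchor documents, the restriction $p\lesssim N/\log n$ can be relaxed to $p\lesssim\gamma nN$ at no cost in rate. Beyond that point the loss is unavoidable, and $m^*$ gives its exact order.

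Our results concern fixed $K$ and a fixed confidence level. The polynomial-time procedure reaches the consistency threshold up to logarithms, but we have not shown that the full minimax rate is attainable in polynomial time.

---

# Appendix

A *token* $t$ is one word position in the corpus, and $i(t)$ is its document. Standard inequalities are stated in Appendix F.

## A Analysis of the lower bound

### A.1 The random topics

Let $S=\lfloor(p-1)/K\rfloor$, so that $p/(2K)\le S\le p$. We use one stop word $\star$ and $S$ groups of $K$ words $(v,x)$, where $v\le S$ and $x\in\mathbb Z_K$. Any remaining words get probability zero. Set
$$\lambda=\frac{40\gamma T}S,\qquad\theta=\frac1{40}\min\Big(1,\frac TS\Big).$$

Independently, each group is a *decoy* with probability $\theta$ and *informative* otherwise. Its intensity is $\nu_v=1$ if it is a decoy and $\nu_v=\lambda$ if it is informative. Each group also has an independent uniform shift $\zeta_v\in\mathbb Z_K$. Put $\nu_\star=4T$ and $\nu=\nu_\star+\sum_v\nu_v$. The topics are
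$$A_{k,\star}=\frac{\nu_\star}\nu,\qquad A_{k,(v,x)}=\frac{\nu_v}\nu\times\begin{cases}1/K,&v\text{ a decoy},\\0.9\cdot\mathbf 1\{x=k+\zeta_v\}+0.1/K,&v\text{ informative}.\end{cases}$$

**Lemma 1.** *With probability at least $0.95$, $A\in\mathcal A(p,\gamma)$.*

*Proof.* By Markov's inequality, with probability at least $0.95$ there are at most $\min(S,T)/2$ decoys. The informative groups then have total intensity at least $20\gamma T$, and everything else has total intensity at most $4.5T$.

We have $h_{(v,x)}=\nu_v/\nu$. The $K\times K$ matrix with entries $0.9\cdot\mathbf 1\{x=k+\zeta_v\}+0.1/K$ has singular values at least $0.9$. Each informative group thus contributes at least $0.81(\lambda/\nu)I$ to $AH^{-1}A^\top$. Since $\gamma\le1/2$,
$$\lambda_K(AH^{-1}A^\top)\ge0.81\cdot\frac{20\gamma}{20\gamma+4.5}\ge\gamma.\qquad\blacksquare$$

### A.2 An auxiliary experiment

The normalization $\nu$ couples the groups. The following experiment removes this dependence while keeping the document lengths fixed.

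Draw $A$, and then $T^*\sim\mathrm{Poisson}(\nu)$. Draw labels $v_1,\dots,v_{T^*}\in\{1,\dots,S,\star\}$ independently with probabilities $\nu_v/\nu$. If $T^*\ge T$, attach the first $T$ labels to the tokens. For each token with $v_t\ne\star$, draw its symbol $x_t$ from the conditional law under (1) given its label. All labels and symbols are observed. Let $\mathbb Q_W$ be their law, averaged over $A$.

A label has the same probability under every topic. Hence, given $A$ and $T^*\ge T$, the tokens form exactly a corpus from (1). By a Chernoff bound,
$$\mathbb P(T^*<T\mid A)\le e^{-(3-\log4)T}\le0.01. \tag{3}$$

**Lemma 2.** *For all mixture matrices $W,W'$,*
$$\mathrm{KL}(\mathbb Q_W\|\mathbb Q_{W'})\le Cm^*\|W-W'\|_n^2 .$$

*Proof.* Put $\Delta=W-W'$, so that $\sum_t|\Delta_{i(t)}|^2=T\|\Delta\|_n^2$. The joint law of $A$ and the labels does not depend on $W$.

*First bound.* Revealing $A$ can only increase the divergence. A token is informative with probability at most $S\lambda/(4T)=10\gamma$. In that case its symbol probabilities are at least $1/(10K)$. By $\mathrm{KL}\le\chi^2$, it contributes at most $10K|\Delta_{i(t)}|^2$. Thus
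$$\mathrm{KL}(\mathbb Q_W\|\mathbb Q_{W'})\le100K\gamma T\|\Delta\|_n^2 .$$
If $\lambda>1$, then $p\le80K\gamma T$ and $m^*\ge c\gamma T$, so we are done.

*Second bound, for $\lambda\le1$.* Given $A$, a label sequence has probability $e^{-\nu}\prod_t\nu_{v_t}/T^*!$, which factorizes over groups. The types and shifts of different groups are therefore independent given the labels.

Let $y_v$ be the number of labels equal to $v$. Given the labels, the shift $\zeta_v$ is uniform, and group $v$ is informative with probability $\pi(y_v)$, where
$$\pi(y)=\frac{(1-\theta)e^{-\lambda}\lambda^y}{(1-\theta)e^{-\lambda}\lambda^y+\theta e^{-1}} .$$
Given $A$, the count $y_v$ is Poisson with mean $\nu_v$. So for $y\ge2$,
$$\pi(y)\le e\lambda^2/\theta,\qquad\mathbb P(y_v=y)\,\pi(y)\le\lambda^y/y!. \tag{4}$$

Suppose that $r\le y_v$ tokens carry the label $v$. The conditional law of their symbols is $(1-\pi)\mathrm{Unif}+\pi\mu_W$, where $\pi=\pi(y_v)$ and $\mu_W$ is a product law averaged over the shift.

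If $r\le1$, then $\mu_W$ is uniform and the group contributes nothing. Otherwise, every atom has probability at least $(10K)^{-r}$. By $\mathrm{KL}\le\chi^2$, the group contributes at most
$$(10K)^r\pi^2\|\mu_W-\mu_{W'}\|_1^2\le(10K)^r\pi^2\Big(\sum_{t:v_t=v}\|\Delta_{i(t)}\|_1\Big)^2\le F(y_v)\sum_{t:v_t=v}|\Delta_{i(t)}|^2,$$
where $F(y)=Ky(10K)^y\pi(y)^2\mathbf 1\{y\ge2\}$.

The labels are exchangeable given $T^*$. For each token $t$, this gives
$$\mathbb E\big[\mathbf 1\{T^*\ge T,\ v_t\ne\star\}F(y_{v_t})\big]=\mathbb E\Big[\frac{\mathbf 1\{T^*\ge T\}}{T^*}\sum_{v\le S}y_vF(y_v)\Big]\le\frac ST\,\mathbb E[y_1F(y_1)].$$
By (4) and $\lambda\le1$,
$$\mathbb E[y_1F(y_1)]\le\frac{e\lambda^2}\theta\sum_{y\ge2}\frac{Ky^2(10K\lambda)^y}{y!}\le\frac{C\lambda^4}\theta .$$
Summing over tokens,
$$\mathrm{KL}(\mathbb Q_W\|\mathbb Q_{W'})\le\frac{CS\lambda^4}\theta\|\Delta\|_n^2\le C\,\frac{\gamma^4T^3(T+p)}{p^3}\|\Delta\|_n^2 .$$
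Together with the first bound, this proves the lemma. ∎

### Proof of Theorem 1

Choose $\delta\ge\epsilon$ such that $J=\mathcal M(\delta)$ satisfies $\log J\ge\delta^2D(\epsilon)/2>0$. Take $W^1,\dots,W^J\in\mathcal W$ with pairwise distances in $[\delta,4\delta]$. Permute their columns so that $\|W^j-W^1\|_n\le4\delta$. For $c$ small enough, Lemma 2 gives
$$\mathrm{KL}(\mathbb Q_{W^j}\|\mathbb Q_{W^1})\le0.1\log J .$$
Every test among these $J$ laws then has average error at least $1/4$. This follows from Fano's inequality if $J\ge3$, and from Pinsker's inequality if $J=2$.

Suppose that an estimator violated the theorem. Run it on the tokens of the auxiliary experiment and return the nearest $W^j$. By Lemma 1 and (3), this test errs with probability at most $0.15+0.05+0.01<1/4$, a contradiction. ∎

## B Analysis of the word scores

Work under the hypotheses of Theorem 2, and write $m=m(A)$ and $D=D(\epsilon)$. After relabeling the true topics, some $V_0\in\mathcal V$ satisfies $\|V_0-W\|_n<\epsilon$. Since $W^\top W\succeq\alpha nI$ and $\epsilon\le\alpha/2$,
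$$R=W^\top V_0/n\quad\text{satisfies}\quad\lambda_K(R)\ge\alpha/2 .$$
If $\mathcal V=\{V_0\}$, the error bound is immediate. Otherwise $D\ge(\log2)/2$, so $m$ exceeds any prescribed constant. So does $\beta T$, since $\beta T\ge m$.

An open ball of radius $2\delta$ in $\mathcal W$ contains at most $\mathcal M(\delta)$ points that are $\delta$-separated. It is therefore covered by that many open balls of radius $\delta$. Iterating, for $l\ge0$,
$$\#\{V\in\mathcal V:\operatorname{dist}(V,V_0)<2^{l+1}\epsilon\}\le\prod_{k=0}^l\mathcal M(2^k\epsilon)\le\exp\big(\tfrac43D4^l\epsilon^2\big). \tag{5}$$
The diameter of $\mathcal W$ is at most $\sqrt2$, so $\log\#\mathcal V\le3D$.

Put $\sigma^2=T/m=(\beta+u)/\beta^2$ and
$$\|f\|_h^2=\sum_jh_j|f_j|^2,\qquad\|f\|_*=\max\big(\|f\|_\infty/\sigma^2,\ \|f\|_h/\sigma\big).$$
Note that $\|fQ\|_*\le\|f\|_*\|Q\|_{op}$. We shall also use
$$M_{ij}\le h_j,\qquad\alpha h_j\le\frac1n\sum_iM_{ij}\le h_j. \tag{6}$$

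**Lemma 3 (A good candidate exists).** *There is an invertible $Q_0$ such that, with probability at least $0.98$, the matrix $f_0=\phi_{V_0}Q_0$ satisfies $\|f_0\|_*\le C$ and $\lambda_K(Af_0)\ge1/5$.*

*Proof.* Let $y_j$ be the count of word $j$ in the first part, and let $y_j^{-t}$ be that count without token $t$. If $Y$ is a sum of independent Bernoulli variables with $\mathbb EY=\mu$, then
$$\mathbb E(1+Y)^{-2}\le2\int_0^1x\,\mathbb E(1-x)^Y\,dx\le2\int_0^1xe^{-\mu x}dx\le\min(1,2\mu^{-2}).$$
Put $w_j=\mathbb E(1+y_j)^{-1}$. Using (6), Jensen's inequality and conditioning on token $t$, we obtain
$$\frac1{\ell_j}\le w_j\le\frac C{\ell_j},\qquad\mathbb E(1+y_j^{-t})^{-2}\le\frac C{\ell_j^2},\qquad0\le\mathbb E(1+y_j^{-t})^{-1}-w_j\le\frac{Ch_j}{\ell_j^2}. \tag{7}$$

*Whitening.* Define $B=T'\sum_jw_jA_{\cdot j}A_{\cdot j}^\top\succeq(\beta/5)I$ and the row vectors $a_j=A_{\cdot j}^\top B^{-1/2}$. Then
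$$T'\sum_jw_ja_j^\top a_j=I,\qquad\sum_j|a_j|^2/\ell_j\le C/T. \tag{8}$$
Let $z=V_0R^{-1}B^{-1/2}$ and $g=\phi_{V_0}R^{-1}B^{-1/2}$. The row $g_j$ is the average of $z_{i(t)}$ over the occurrences of word $j$. Hence $\|g\|_\infty\le\|z\|_\infty\le C\beta^{-1/2}$.

*Mean.* By the definition of $R$, $\sum_tM_{i(t)j}z_{i(t)}=T'a_j$. With (7), this gives
$$\mathbb Eg_j=\sum_tM_{i(t)j}\,z_{i(t)}\,\mathbb E(1+y_j^{-t})^{-1}=T'w_ja_j+r_j,\qquad|r_j|\le C\beta^{-1/2}h_j/\ell_j .$$

*Variance.* Deleting a token $t$ whose word is $j$ changes only $g_j$, and by at most $2\|z\|_\infty/(1+y_j^{-t})$. Let $F=\sum_ja_j^\top g_j=B^{-1/2}Ag$. The Efron–Stein inequality, with (7) and (8), gives
$$\mathbb E|g_j-\mathbb Eg_j|^2\le\frac{CTh_j}{\beta\ell_j^2},\qquad\mathbb E\|F-\mathbb EF\|_F^2\le\frac C\beta\sum_j\frac{Th_j|a_j|^2}{\ell_j^2}\le\frac C{\beta T}.$$
By (8) and Cauchy–Schwarz, $\|\mathbb EF-I\|_F\le\sum_j|a_j||r_j|\le C(\beta T)^{-1/2}$. Since $\beta T$ is large, $\lambda_K(F)\ge1/2$ with probability at least $0.99$.

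*Size.* We have $T'h_jw_j\le C$ and $|r_j|^2\le CTh_j/(\beta\ell_j^2)$. Therefore
$$\mathbb E\|g\|_h^2\le2\sum_jh_j(T'w_j)^2|a_j|^2+\frac C\beta\sum_j\frac{Th_j^2}{\ell_j^2}\le C\Big(1+\frac u\beta\Big)=C\beta\sigma^2 .$$

Take $f_0=g/\sqrt\beta$. Then $\|f_0\|_\infty\le C/\beta\le C\sigma^2$. By Markov's inequality, $\|f_0\|_h\le C\sigma$ with probability at least $0.99$. Finally, $Af_0=\beta^{-1/2}B^{1/2}F$ has least singular value at least $1/(2\sqrt5)\ge1/5$. ∎

We next record a deviation bound. Let $Z=X^{(a)}-M$, and fix $\Delta\in\mathbb R^{n\times K}$ and $f$ with $\|f\|_*\le1$. Then $\langle\Delta,Zf\rangle_n$ is an average of $T'$ independent centered variables. They are bounded by $2\sigma^2\|\Delta\|_\infty$, and by (6) their average variance is at most $\sigma^2\|\Delta\|_n^2$. Bernstein's inequality gives
$$\mathbb P\big(|\langle\Delta,Zf\rangle_n|\ge x\big)\le2\exp\Big(-\frac{cmx^2}{\|\Delta\|_n^2+x\|\Delta\|_\infty}\Big). \tag{9}$$

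**Lemma 4 (The selected scores are good).** *With probability at least $0.97$, $\|\psi\|_*\le C$ and all singular values of $A\psi$ lie in $[1/2,q]$.*

*Proof.* Condition on $X^{(1)}$, within the event of Lemma 3. Let $\eta\le\alpha/2$ be a small constant. The constants $C$ in the analysis of Steps 2 and 3 below do not depend on $\eta$.

With probability at least $0.99$, for all $V,V'\in\mathcal V$ and all $f$ of the form $\phi_VQ$,
$$\Big\|G_{V'}(f)-\tfrac1nV'^\top WAf\Big\|_{op}\le\eta\|f\|_*,\qquad\big|\|f\|_X^2-\mathbb E\|f\|_X^2\big|\le\eta\sigma^2\|f\|_*^2. \tag{10}$$
To see this, take a $1/4$-net of the unit ball of $\|\cdot\|_*$ in each space $\{\phi_VQ:Q\in\mathbb R^{K\times K}\}$. For the first inequality, apply (9) entrywise at the net points. For the second, consider the associated bilinear form at two net points. It is an average of $T'$ independent variables, each bounded by $\sigma^4$ and with second moment at most $\sigma^6$, so Bernstein's inequality applies. The total failure probability is at most $C(\#\mathcal V)^2e^{-c\eta^2m}$. This is at most $0.01$ when $m/D$ is large.

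*Step 2.* By (10), $\lambda_K(G_{V_0}(f_0))\ge\alpha/10-C\eta\ge\alpha/20$. The pair $(V_0,V_0)$ thus produces the candidate $f_0G_{V_0}(f_0)^{-1}$, which has $\|\cdot\|_*\le C$. By (6) and (10), its criterion is at most $C\sigma^2$. Hence
$$\|\hat f\|_\infty+\|\hat f\|_X^2\le C\sigma^2 .$$
If $\|\hat f\|_*=\|\hat f\|_\infty/\sigma^2$, then $\|\hat f\|_*\le C$. Otherwise $\|\hat f\|_*=\|\hat f\|_h/\sigma$, and (6) and (10) give $(\alpha-\eta)\sigma^2\|\hat f\|_*^2\le\|\hat f\|_X^2$. So $\|\hat f\|_*\le C$ in both cases.

By construction, $G_{V'}(\hat f)=I$ for some $V'\in\mathcal V$. As $\|V'^\top W/n\|_{op}\le1$, inequality (10) yields $\lambda_K(A\hat f)\ge1-C\eta\ge1/2$.

*Step 3.* For $V\in\mathcal V$, define $J_V=G_V(\hat f)(A\hat f)^{-1}$. By (10), $\|J_V-V^\top W/n\|_{op}\le C\eta$. For small $\eta$, we get $\|J_V\|_{op}\le2$ for all $V$, and $|\det J_{V_0}|\ge(\alpha/4)^K$.

The choice $V''$ maximizes $|\det J_V|$. Therefore $\lambda_K(J_{V''})\ge(\alpha/4)^K2^{1-K}\ge1/q$. Finally, $\psi=\hat f(A\hat f)^{-1}J_{V''}^{-1}$ and $A\psi=J_{V''}^{-1}$, which gives both claims. ∎

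## C Analysis of the estimation of $W$

### Proof of Theorem 2

Condition on the first two parts, within the event of Lemma 4. Put $Q=A\psi$ and $Z=X^{(3)}-M$, so that $X^{(3)}\psi=WQ+Z\psi$.

*One competitor.* Fix $V\in\mathcal V$ with $\delta=\operatorname{dist}(V,V_0)\ge48q\epsilon/\alpha$. Suppose that $\widehat W=V$, and set $\Delta=V\widehat Q-V_0Q$. By Lemma 6,
$$\|\Delta\|_n\ge\tfrac12\|V\widehat QQ^{-1}-V_0\|_n\ge\alpha\delta/12\ge4q\epsilon .$$
Comparing the least-squares criterion at $(V,\widehat Q)$ and at $(V_0,Q)$ gives
$$\|\Delta\|_n^2\le2\langle\Delta,Z\psi\rangle_n+2q\epsilon\|\Delta\|_n .$$
Hence $\langle\Delta,Z\psi\rangle_n\ge\|\Delta\|_n^2/4$.

The matrix $\Delta$ lies in the fixed space $\{VQ_1+V_0Q_2\}$, of dimension at most $2K^2$. Give this space the norm $\|\Delta\|_\delta=\max(\|\Delta\|_n/\delta,\|\Delta\|_\infty)$. Since $\|\Delta\|_\infty\le2q$ and $\|\Delta\|_n\ge\alpha\delta/12$, we have $\|\Delta\|_\delta\le C\|\Delta\|_n/\delta$.

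It follows that the linear form $\langle\cdot,Z\psi\rangle_n$ has norm at least $c\delta^2$ on this space. Applying (9) on a net of the unit ball,
$$\mathbb P(\widehat W=V)\le Ce^{-cm\delta^2}.$$

*All competitors.* Group them into shells $2^l\epsilon\le\delta<2^{l+1}\epsilon$, and let $t_l=D4^l\epsilon^2$. Two points at distance $\delta\ge\epsilon$ force $D\delta^2\ge\log2$. Every nonempty shell therefore has $t_l\ge(\log2)/4$. By (5), the probability of selecting any competitor is at most
$$C\sum_{l:\ t_l\ge(\log2)/4}\exp\{-(cm/D-4/3)\,t_l\}.$$
This is at most $0.01$ when $m/D$ is large. Thus $\operatorname{dist}(\widehat W,W)\le(1+48q/\alpha)\epsilon$ with probability at least $0.95$.

*The bound on $m(A)$.* For a unit vector $x$, the numbers $(x^\top A_{\cdot j})^2/h_j$ are at most $h_j$ and sum to at least $\gamma$. Words with $h_j<\gamma/(2p)$ contribute at most $\gamma/2$ to this sum. Hence
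$$\beta\ge\frac\gamma2\cdot\frac{\gamma T}{2p+\gamma T}.$$
Also $u\le\min(p/T,K)\le2Kp/(T+p)$, and $m(A)\ge\frac12\min(T\beta,T\beta^2/u)$.

If $p\le\gamma T$, then $\beta\ge\gamma/6$ and $u\le\gamma$, so $m(A)\ge c\gamma T$.

If $p>\gamma T$, then $\beta\ge\gamma^2T/(6p)$, so $T\beta^2/u\ge c\gamma^4T^3(T+p)/p^3$. The same lower bound holds for $T\beta$, because $\gamma^2T(T+p)\le2p^2$. ∎

## D Analysis of the graph classes

### Proof of Theorem 3(a)

Consider a graph with at most $n'$ vertices and $n_{\mathcal C}$ components, and let $1\le k\le n'$. Fix a spanning forest. Recording which forest edges are cut shows that the matrices with at most $k$ cut edges lie in at most $(en'/k)^k$ linear spaces. Each has dimension at most $K(k+n_{\mathcal C})$.

By volume comparison in each space, a $\delta/2$-separated set of such matrices inside a ball of radius $5\delta$, in any Euclidean norm, has log-cardinality at most
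$$C\big(n_{\mathcal C}+k\log(en'/k)\big). \tag{11}$$

After column permutations, a set counted by $\mathcal M(\delta)$ is $\delta$-separated in $\|\cdot\|_n$ and lies in a ball of radius $4\delta$. Hence
$$D(\epsilon)\le C\epsilon^{-2}\big(n_{\mathcal C}+s\log(en/s)\big).$$
Apply Theorem 2 with $\epsilon^2=C(n_{\mathcal C}+s\log(en/s))/m^*$. If this $\epsilon$ exceeds $\alpha/2$, the claim follows from $\operatorname{dist}\le\sqrt2$. ∎

For grids, write $\tau=s/n$. Given an integer $1\le r\le n_0$, divide each axis into $\lfloor n_0/r\rfloor$ intervals with lengths in $[r,2r]$. We call their products *$r$-boxes*.

**Lemma 5.** *Every $W\in\mathcal W(\mathcal G,s)$ has an approximation $\widetilde W$ that is constant on $r$-boxes, differs on at most $3sr^{1-d}$ pairs of adjacent boxes, and satisfies $\|W-\widetilde W\|_n^2\le12\tau r$.*

*Proof.* Choose an independent uniform point in each interval of each axis. The products of these points give one representative per box. On each box, let $\widetilde W$ equal the row of $W$ at the representative.

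Representatives of adjacent boxes are joined by edge-disjoint axis-parallel segments. A given edge lies on such a segment with probability at most $r^{1-d}$. The expected number of differing adjacent pairs is thus at most $sr^{1-d}$.

Join each document to its representative by changing the coordinates in order. In a box of volume $v$, a given edge lies on this path for at most $2rv$ ordered pairs of endpoints. The expected number of documents with $\widetilde W_i\ne W_i$ is thus at most $2rs$.

By Markov's inequality, for some choice both counts are at most three times these bounds. Since $|W_i-\widetilde W_i|^2\le2$, the lemma follows. ∎

### Proof of Theorem 3(b)

For $0<x\le2$, define
$$\Psi(x)=\frac sx\,\min\Big(1,\frac\tau x\Big)^{d-1}\log\frac e{\max(\tau,x)} .$$
The function $x\Psi(x)$ is nonincreasing. We show that $D(\epsilon)\asymp\Psi(\epsilon^2)$ for $\epsilon\le c$.

*Upper bound on $D$.* It suffices to prove $\log\mathcal M(\delta)\le C\delta^2\Psi(\delta^2)$ for $\delta\le\sqrt2$. If $\delta^2<200\tau$, this follows from (11) with $k=s$.

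Otherwise, take $r=\lfloor\delta^2/(200\tau)\rfloor$, which lies in $[1,n_0]$. Lemma 5 moves each point of a packing by at most $\delta/4$. Apply (11) to the graph of boxes, with $n'=n/r^d$ and $k=3sr^{1-d}\in[1,n']$. This gives
$$\log\mathcal M(\delta)\le Csr^{1-d}\log\frac e{\tau r}\le C\delta^2\Psi(\delta^2).$$

*Lower bound on $D$.* Let $c_1=2^{d+5}$ and $\epsilon^2\le\min(\alpha,1/(2c_1))$. Set
$$r=\lceil2c_1\epsilon^2/\tau\rceil,\qquad k=\lfloor s/(c_1r^{d-1})\rfloor .$$
Then $\tau r\le2$, $r\le n_0/2$, $k\ge1$, and $kr^d/n\ge\tau r/(2c_1)\ge\epsilon^2$. Choose $a\in(0,1]$ with $a^2kr^d/n=\epsilon^2$.

In one half of the grid, place $K$ consecutive slabs of thickness $\lfloor n_0/(2K)\rfloor$, starting at a face. Give them the rows $e_1,\dots,e_K$. Each slab contains at least $\alpha n$ documents.

The other half contains $J\ge n/(2^{d+1}r^d)$ disjoint cubes of side $r$, and $k/J\le\tau r/16\le1/8$. Give $k$ of these cubes the row $(1-a)e_1+ae_2$, and give all remaining documents the row $e_1$. At most $Kn_0^{d-1}+2dkr^{d-1}\le s$ edges are cut.

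The sparse Varshamov–Gilbert lemma supplies at least $\exp\{ck\log(J/k)\}$ choices of cubes whose symmetric differences have size in $[k/2,2k]$. The resulting matrices are at $\|\cdot\|_n$-distances in $[\epsilon,2\epsilon]$. A nontrivial column permutation costs at least $2\sqrt\alpha\ge2\epsilon$ on the slabs, so these distances equal $\operatorname{dist}$. Since $r\asymp\max(1,\epsilon^2/\tau)$, we obtain $\log\mathcal M(\epsilon)\ge c\epsilon^2\Psi(\epsilon^2)$.

*The rate.* Because $x\Psi(x)$ is nonincreasing, constant factors in $\Psi$ can be absorbed into its argument. Theorems 1 and 2 therefore give $\mathfrak R^2\asymp x$ whenever $x\le1$ and $\Psi(x)\asymp m^*$. They give $\mathfrak R^2\asymp1$ when $m^*\le\Psi(1)=D_0$.

Finally, $\Psi(x)=s\log(e/\tau)/x$ for $x\le\tau$, and $\Psi(x)=D_0x^{-d}\log(e/x)$ for $x\ge\tau$. Solving $\Psi(x)\asymp m^*$ in each range gives the stated formula. ∎

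## E Analysis of the pooled SVD

### Proof of Theorem 4

We may assume that $\|W-\Pi W\|_n$ and $\xi=L^2\sqrt{b/m(A)}$ are below a small constant, since otherwise the bound is trivial. Inequality (6) still holds, because each column sum of $W$ is at least $\lambda_K(W)^2$.

*Weights.* By Bernstein's inequality and a union bound, with probability at least $0.99$,
$$L+y_j^{(a)}\asymp L+Th_j\qquad\text{for all }j\text{ and }a=2,3 .$$
Condition on $X^{(3)}$ satisfying this. Then $\omega_j\le T/L$ and $cT/(L\ell_j)\le\omega_j\le CT/\ell_j$. With $\Sigma=(\Omega H)^{1/2}$, it follows that
$$\|\Sigma\|_{op}\le C,\qquad\|\Sigma^2\|_F^2\le CTu,\qquad A\Omega A^\top\succeq(c\beta/L)I .$$

Let $Y_a=\Phi^\top X^{(a)}\Omega^{1/2}/n$ for $a=1,2$. Write $Y_a=JO+E_a$, where $JO$ is the common mean and $O\in\mathbb R^{K\times p}$ has orthonormal rows. The matrix $J$ has the column space of $\Phi^\top W$. Since $\lambda_K(\Pi W)\ge\sqrt{\alpha n}/2$, we have $\lambda_K(J)^2\ge c\beta/L$.

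*Noise.* Let $P$ be a fixed matrix with $p$ rows and at most $T+p$ columns. Then $E_aP$ is a centered sum over tokens, in which a token $t$ with word $j$ contributes $\Phi_{i(t)}^\top\sqrt{\omega_j}\,P_j/T'$.

Because $\Phi^\top\Phi=nI$ and $\|\Phi\|_\infty\le\sqrt b$, the two variance matrices have norms at most $\|\Sigma P\|_F^2/T'$ and $b\|\Sigma P\|_{op}^2/T'$. Put $\kappa=Lb/T$. By the matrix Bernstein inequality, with probability at least $0.99$,
$$\|E_aP\|_{op}\le C\Big(\sqrt\kappa\,\|\Sigma P\|_{op}+\sqrt{L/T}\,\|\Sigma P\|_F+\frac{L\sqrt b}T\|\Omega^{1/2}P\|_\infty\Big).$$

Taking $P=O^\top$ and $P=\Sigma$ gives
$$\|E_aO^\top\|_{op}\le C\sqrt\kappa\quad(a=1,2),\qquad\|E_2\Sigma\|_{op}\le C(\sqrt\kappa+\sqrt{Lu}).$$
Now condition on $X^{(2)}$, and take $a=1$ and $P=E_2^\top$. This $P$ has at most $b$ columns, so $\|\Sigma P\|_F\le\sqrt b\,\|\Sigma P\|_{op}$. Row $j$ of $\Omega^{1/2}P$ has norm at most $\omega_j\sqrt b\,(y_j^{(2)}+T'h_j)/T'\le C\sqrt b$. Hence
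$$\|E_1E_2^\top\|_{op}\le C(\kappa+\sqrt{\kappa Lu}).$$
All these events hold together with probability at least $0.95$.

*Perturbation.* We have
$$Y_1Y_2^\top=(J+E_1O^\top)(J+E_2O^\top)^\top+\big(E_1E_2^\top-E_1O^\top OE_2^\top\big).$$
Use $m(A)\le T\beta$ and $m(A)\le T\beta^2/u$. The bounds above then give $\|E_aO^\top\|_{op}\le C\xi\lambda_K(J)$, and the second term has norm at most $C\xi\lambda_K(J)^2$. The first term has rank $K$, has the column space of $J+E_1O^\top$, and has $K$th singular value at least $\lambda_K(J)^2/4$.

Apply (12) three times: to this decomposition, to the pair $J$ and $J+E_1O^\top$, and to the pair $W$ and $\Pi W$. The triangle inequality proves the first claim.

*Grids.* Let $x=(D_0L^4/m^*)^{1/(d+1)}$. We may assume $x\le1$. Use $r$-boxes with $r=\max(1,\lfloor x/\tau\rfloor)$, and take $b=n/r^d$.

By Lemma 5, $\|W-\Pi W\|_n^2\le12x$; the left side is zero if $r=1$. Since $r\ge x/(2\tau)$, we also have $L^4b/m^*\le2^dx$. The second claim follows from $m(A)\ge cm^*$. ∎

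## F Auxiliary Lemmas

**Lemma 6.** *If $W,W'$ satisfy Assumption 1, then for every $Q\in\mathbb R^{K\times K}$,*
$$\operatorname{dist}(W,W')\le(6/\alpha)\,\|W-W'Q\|_n .$$

*Proof.* Let $\eta=\|W-W'Q\|_n$ and $\eta'=2\eta/\alpha$. If $\eta'\ge1/2$, the claim follows from $\operatorname{dist}\le\sqrt2$. Assume $\eta'<1/2$.

Averaging over the anchors of $W'$ shows that each row of $Q$ is within $\eta/\sqrt\alpha$ of a row of $W$. These rows of $W$ form a stochastic matrix $\bar Q$ with $\|W-W'\bar Q\|_n\le2\eta/\sqrt\alpha$.

Averaging over the anchors of $W$ now shows that each $e_k$ is within $\eta'$ of a convex combination of rows of $\bar Q$. So some row of $\bar Q$ has $k$th entry at least $1-\eta'>1/2$. These rows are distinct for distinct $k$, and each is within $2\eta'$ of its $e_k$. Thus $\|\bar Q-P\|_\infty\le2\eta'$ for a permutation matrix $P$, and $\|W-W'P\|_n\le3\eta'$. ∎

We also use the following standard results.

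**Subspace perturbation.** Let $B$ have rank $K$, and let $\widehat P$ project onto the top $K$ left singular vectors of $B+E$. Then $\|(I-\widehat P)B\|_{op}\le\lambda_{K+1}(B+E)+\|E\|_{op}\le2\|E\|_{op}$. The angles between the column space of $B$ and the range of $\widehat P$ therefore satisfy
$$\|\sin\Theta\|_F\le2\sqrt K\,\|E\|_{op}/\lambda_K(B). \tag{12}$$

**Bernstein's inequality** (Tropp, 2012, Theorem 1.6). Let $\xi_t$ be independent centered $d_1\times d_2$ matrices with $\|\xi_t\|_{op}\le R$. Suppose that $\sum_t\mathbb E\xi_t\xi_t^\top$ and $\sum_t\mathbb E\xi_t^\top\xi_t$ both have norm at most $v$. Then
$$\mathbb P\Big(\Big\|\sum_t\xi_t\Big\|_{op}\ge x\Big)\le(d_1+d_2)\exp\Big(-\frac{x^2}{2v+2Rx/3}\Big).$$

**Efron–Stein inequality** (Boucheron et al., 2013, Theorem 3.1). If $F$ is a function of independent variables and $F^{-t}$ does not depend on the $t$th one, then $\operatorname{Var}F\le\sum_t\mathbb E(F-F^{-t})^2$.

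**Sparse Varshamov–Gilbert lemma** (Massart, 2007, Lemma 4.10). For $1\le k\le J/4$, a $J$-element set has at least $\exp\{0.2\,k\log(J/k)\}$ subsets of size $k$ whose pairwise symmetric differences have size at least $k/2$.

**Nets.** The unit ball of a $k$-dimensional normed space has a $1/4$-net of size at most $9^k$. The norm of a linear or bilinear form is at most twice its largest absolute value on the net.
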